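\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremNoNum}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CS}{\mathit{CS}}
\newcommand{\MS}{\mathit{MS}}
\newcommand{\PS}{\mathit{PS}}
\newcommand{\eps}{\varepsilon}

\title{The Role of Linear Demand in Networked\\ Cournot Competition with a Market Maker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bose, Cai, Low and Wierman proved that a networked Cournot market with linear demand and quadratic costs has a pure equilibrium if its market maker maximizes social welfare or residual social welfare. We determine how far this extends to nonlinear demand. A nonnegative weighting of consumer surplus, merchandising surplus and generator profit guarantees an equilibrium for all concave demands if and only if the three weights are nondecreasing in that order. Every other weighting, including residual social welfare, fails on at most three nodes, with analytic demands whose slopes are arbitrarily close to constant. More generally, take any locally Lipschitz, increasing function of the three surpluses that weakly favors consumers over generators. If it guarantees an equilibrium for all concave demands and all numbers of generators, then it is a function of social welfare alone wherever the surpluses are positive. Finally, we find the exact curvature that residual social welfare tolerates. With up to $N$ generators per node, it guarantees an equilibrium for all smooth, decreasing, log-concave inverse demands $p$ (floored at zero) with $p^\rho$ convex if and only if $\rho\le\sqrt{1+1/N}$.
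\end{abstract}

\section{Introduction}

Wholesale electricity markets are cleared by an operator whose rules are set by a regulator. When generators have market power, the regulator has a reason to treat a dollar paid by consumers differently from a dollar earned by generators. Giving profits less weight than consumer surplus is standard in the theory of regulation~\cite{baron1982}. In a spot market, it amounts to asking the operator to take payments into account when it decides where power should flow.

Bose, Cai, Low and Wierman~\cite{bose2014} examined such rules in a game between Cournot generators and a market maker who controls the network. They showed that maximizing consumer surplus can leave the market without an equilibrium. In contrast, an equilibrium always exists under social welfare and under \emph{residual social welfare}, which is social welfare with generator profits left out. The latter therefore appears to be a safe way to favor consumers. Their demand functions are linear, however, and a regulator can hardly be sure that real ones are.

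\emph{We ask which market maker objectives keep this existence guarantee when demand is not linear, and how much nonlinearity they can tolerate.}

\subsection{Contributions of this paper}

We prove three results. All concern pure Generalized Nash Equilibria (GNE) with quadratic generation costs, as in~\cite{bose2014}.

The first classifies the objectives that put nonnegative weights $\theta_C$, $\theta_M$ and $\theta_P$ on consumer surplus, merchandising surplus and generator profit. A GNE exists in every market with concave demands if and only if $\theta_C\le\theta_M\le\theta_P$ (Theorem~\ref{thm:weights}). Sufficiency is routine, and our contribution is a counterexample for every other choice of weights. In particular, the guarantee of~\cite{bose2014} for residual social welfare fails on two nodes after an arbitrarily small change in the slopes of the demand functions.

The second shows that nonlinear objectives offer no way out. Consider a locally Lipschitz, increasing function of the three surpluses that weakly favors consumers over generators, or treats the two symmetrically. If it guarantees a GNE for all concave demands and all numbers of generators, then it ranks outcomes with positive surpluses exactly as social welfare does (Theorem~\ref{thm:rigid}).

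The third identifies how much curvature can be allowed. Suppose that the market maker discounts profits by a fraction $\tau$ and that each node has at most $N$ generators. Consider smooth, decreasing, log-concave demands $p$, floored at zero, for which $p^\rho$ is convex. A GNE exists in all such markets if and only if $\tau N(\rho^2-1)\le1$ (Theorem~\ref{thm:curv}). For residual social welfare with one generator per node, the threshold is $\rho=\sqrt2$. The existence half of this result covers markets in which the market maker's payoff is not concave.

\subsection{Related literature}

\emph{Market maker design:} The closest work after~\cite{bose2014} is by Cai, Bose and Wierman~\cite{cai2019}, who introduced the weights $\theta$ and allowed several firms per node. For linear demand, and without the constraint that consumption be nonnegative, they proved existence whenever $2\theta_M\ge\theta_C$ or $\theta_M+\theta_P>\theta_C$. That region contains a neighborhood of social welfare, whereas ours has social welfare at a corner. Como et al.~\cite{como2025} proved existence for concave demands under the assumption that the operator's objective is concave, which covers social welfare. Hajiaghayi and Mahdavi~\cite{haji2026} studied the effect of nonlinear demand on the complexity of network Cournot games that have no market maker and always have an equilibrium. We know of no earlier necessary condition on the market maker's objective under nonlinear demand.

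\emph{Existence in oligopoly:} Classical examples of non-existence rest on profits that are not quasi-concave~\cite{roberts1977}, and conditions on demand that restore existence are given in~\cite{novshek1985,amir1996}. In our examples every generator has a quasi-concave profit, and the failure comes from the market maker. We use Sweezy's observation that a firm stays at a kink in its demand curve~\cite{sweezy1939}. Measuring curvature through powers of the demand function is also standard~\cite{anderson2003,ewerhart2014}. An objective similar to residual social welfare arises when a public firm competes with foreign firms~\cite{fjell1996}.

\emph{Rules that guarantee equilibria:} The question of characterizing all rules that guarantee a pure equilibrium comes from cost sharing, where the answer is given by weighted Shapley values and their generalizations~\cite{chen2010,gopal2014}. We ask the same question of market clearing rules.

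\section{Problem Formulation}
\label{sec:model}

We use the model of~\cite{bose2014} with general demand functions. As in~\cite{cai2019}, a node may host several generators.

\subsection{Notation}

We write $x_+=\max\{x,0\}$ and let $\mathbf 1$ be the all-ones vector. Inequalities between vectors, and absolute values of vectors, are taken entry by entry.

\subsection{Network model}

A connected network has $n$ nodes, a shift-factor matrix $H$ and finite line capacities $f>0$. The market maker chooses a net import $r_k$ for each node $k$, from the compact convex set
\[
\mathcal R:=\{r\in\R^n : |Hr|\le f,\ \mathbf 1^\top r=0\}.
\]
All our examples are paths. There, $|Hr|\le f$ says that the total import of the nodes on one side of a line is at most its capacity in absolute value.

Each node hosts a nonempty finite set of generators. Generator $i$ produces $q_i\ge0$, and $Q_k$ is the total production at node $k$. Consumption at that node is $d_k:=Q_k+r_k$. It must be nonnegative, so the market maker's strategy set is
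\[
S^M(q):=\{r\in\mathcal R : Q+r\ge0\}.
\]
The price at node $k$ is $p_k(d_k)$. The (inverse) \emph{demand} $p_k:\R\to\R$ is continuous and nonincreasing, with $p_k(0)>0$. We put $U_k(d):=\int_0^d p_k(x)\,dx$. A demand is \emph{linear} if it has the form $a-bd$ with $a>0$ and $b\ge0$, which is the case treated in~\cite{bose2014}. It is \emph{concave} if it is concave on all of $\R$.

\subsection{Generator profit}

Generator $i$ at node $k$ has a cost coefficient $c_i>0$ and earns
\[
\pi_i(q,r):=q_i\,p_k(d_k)-c_iq_i^2 .
\]
Let $\bar r$ bound all $|r_k|$ on $\mathcal R$. Any output above $\bar q:=\max_{i,k}p_k(-\bar r)/c_i$ earns a negative profit, so best responses lie in $[0,\bar q]$.

\subsection{Market maker objectives}

Consumer surplus, merchandising surplus and producer surplus are
\begin{gather*}
\CS:=\sum_k\big(U_k(d_k)-d_kp_k(d_k)\big),\\
\MS:=\sum_k r_kp_k(d_k),\qquad \PS:=\sum_i\pi_i .
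\end{gather*}
The three objectives of~\cite{bose2014} are $W_{con}=\CS$, $W_{res}=\CS+\MS$ and $W_{soc}=\CS+\MS+\PS$. We consider the following payoffs $\pi^M$ for the market maker.
\begin{enumerate}[(a)]
\item \emph{General objectives:} $F(\CS,\MS,\PS)$, where $F:\R^3\to\R$ is continuous and nondecreasing in each argument.
\item \emph{Weighted objectives:} for $\theta=(\theta_C,\theta_M,\theta_P)\ge0$,
\begin{align*}
W_\theta&:=\theta_C\CS+\theta_M\MS+\theta_P\PS\\
&\phantom{:}=\alpha W_{con}+\beta W_{res}+\theta_PW_{soc},
\end{align*}
where $\alpha:=\theta_C-\theta_M$ and $\beta:=\theta_M-\theta_P$.
\item \emph{Discounted profits:} $W_{soc}-\tau\PS$ for $\tau\in[0,1]$. This is $W_{soc}$ at $\tau=0$ and $W_{res}$ at $\tau=1$.
\end{enumerate}

\subsection{Competitive model}

A \emph{market} consists of a network, its demands and its generators. A profile $(q,r)$ is a GNE if each $q_i$ maximizes $\pi_i$ over $[0,\infty)$ given the other actions, and $r$ maximizes $\pi^M(q,\cdot)$ over $S^M(q)$.

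Reducing output never lowers the price. Hence a best response $q_i>0$ satisfies $2c_iq_i\le p_k(d_k)$, and every GNE satisfies
\begin{equation}
\label{eq:qbound}
2c_iq_i\le p_k(0)\quad\text{for each generator $i$ at node $k$.}
\end{equation}

\section{Existence of equilibrium under concave demand}
\label{sec:exist}

We address two questions.
\begin{itemize}
\item[1.] Which objectives guarantee a GNE for all concave demands?
\item[2.] If the objective discounts profits, what bound on curvature guarantees a GNE?
\end{itemize}
This section treats the first question and Section~\ref{sec:curv} the second.

\begin{theorem}
\label{thm:weights}
Let $\pi^M=W_\theta$ with $\theta\ge0$.
\begin{enumerate}[(a)]
\item If $\theta_C\le\theta_M\le\theta_P$, every market with concave demands has a GNE.
\item Otherwise, for every $\eps\in(0,1)$ there is a market with no GNE on a path of at most three nodes, with one generator per node. Its demands are analytic, concave and strictly decreasing, and each satisfies
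\[
\sup|p_k'|\le\frac{1+\eps}{1-\eps}\,\inf|p_k'| .
\]
Two nodes suffice if $\theta_C>\theta_P$, and in particular if $\pi^M=W_{res}$.
\end{enumerate}
\end{theorem}

The condition in (a) reads $\alpha\le0$ and $\beta\le0$. Thus adding any positive multiple of $W_{res}$ or $W_{con}$ to social welfare destroys the guarantee.

The reason is a conflict at a kink. Suppose that demand is slightly steeper to the right of a point $\hat d$ than to the left. The generator's marginal revenue drops at $\hat d$, so over a range of imports it adjusts its output to keep consumption at $\hat d$. A market maker who gains from a lower price has the opposite incentive. Adding power lowers the price by more than removing power raises it, so its payoff has a convex kink at $\hat d$. It moves consumption away from $\hat d$, and the generator moves it back.

For a general objective, the order of the weights is replaced by a condition on transfers of money. Write $v=(v_C,v_M,v_P)$ for a vector of surpluses. We say that $F$ satisfies the \emph{transfer condition} on $X\subseteq\R^3$ if
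\[
F(v+tu)\ge F(v),\qquad u\in\{(-1,1,0),\,(0,-1,1)\},
\]
whenever $t\ge0$ and both points lie in $X$. We say that $F$ \emph{weakly favors consumers} on $X$ if the same inequality holds for $u=(1,0,-1)$.

\begin{theorem}
\label{thm:rigid}
Let $F$ be a general objective that is locally Lipschitz and strictly increasing in $v_M$, and let $X=(0,\infty)^3$. Suppose that every market with concave demands, and any number of generators per node, has a GNE under $F$.
\begin{enumerate}[(a)]
\item $F$ satisfies the transfer condition on $X$.
\item If $F$ weakly favors consumers on $X$, or is symmetric in $v_C$ and $v_P$ there, then on $X$ it is a strictly increasing function of $v_C+v_M+v_P$.
\end{enumerate}
Conversely, if a general objective is quasi-concave and satisfies the transfer condition on $\R^3$, then every market with concave demands has a GNE.
\end{theorem}

The existence statements use the same tool as~\cite{bose2014}.

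\begin{theoremNoNum}[Debreu~\cite{debreu1952}; see~\cite{facchinei2010}]
Let each of finitely many players have a nonempty, compact, convex set of actions in a Euclidean space and a continuous payoff. Suppose that each player's feasible subset is nonempty, closed and convex, and is upper and lower semicontinuous in the actions of the others. If each payoff is quasi-concave in the player's own action on this subset, then a GNE exists.
\end{theoremNoNum}

The counterexamples use two lemmas, both proved in the Appendix. The first lets us work with kinks, constant prices and zero capacities, and remove them afterwards.

\begin{lemma}
\label{lem:limit}
Fix $H$, the locations of the generators and their costs, and allow capacities $f\ge0$.
\begin{enumerate}[(i)]
\item $S^M(q)$ is nonempty and depends continuously on $(q,f)$ in the Hausdorff metric.
\item Let $f^j\to f$, and let demands $p_k^j\to p_k$ and general objectives $F^j\to F$ converge uniformly on compact sets. If the $j$-th game has a GNE for every $j$, then so does the limit game.
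\end{enumerate}
\end{lemma}

To state the second, note that up to a term that does not depend on $r$,
\begin{equation}
\label{eq:Wtheta}
W_\theta=\sum_k\Big(\theta_CU_k(d_k)-(\alpha d_k+\beta Q_k)\,p_k(d_k)\Big).
\end{equation}
For a concave demand, let $s_k^+$ and $s_k^-$ be the right and left derivatives of $-p_k$ at $d_k$. The one-sided derivatives of~\eqref{eq:Wtheta} in $r_k$ are
\begin{equation}
\label{eq:marg}
m_k^\pm=\theta_M\,p_k(d_k)+(\alpha d_k+\beta Q_k)\,s_k^\pm .
\end{equation}
A small shift of power from node $j$ to node $k$ is therefore profitable for the market maker if $m_k^+>m_j^-$.

We use two kinds of node, each with one generator. A \emph{flat node} with price $a$ and output $q^\circ$ has $p\equiv a$ and $c=a/(2q^\circ)$. Its generator's best response is always $q^\circ$, and $m^\pm=\theta_Ma$. For $\hat d,\hat q\in(0,2]$ and $\eps\in(0,1)$, the \emph{kinked node} $K(\hat d,\hat q)$ has
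\[
p(d)=10-(d-\hat d)-\eps|d-\hat d|,\qquad c=\frac{5}{\hat q}-\frac12 .
\]

\begin{lemma}
\label{lem:kink}
Suppose $\hat e:=\alpha\hat d+\beta\hat q>0$. Put $\hat r:=\hat d-\hat q$, $\hat m:=10\theta_M+\hat e$ and
\[
\delta:=\min\Big\{\frac14,\ \frac{\eps\hat q^2}{12},\ \frac{\eps\hat e}{2|\beta|}\Big\},
\]
omitting the last term if $\beta=0$. In any GNE under $W_\theta$, the output $q$, import $r$ and consumption $d$ of a node $K(\hat d,\hat q)$ satisfy:
\begin{enumerate}[(i)]
\item $q\le3\hat q/2$;
\item if $r\ge\hat r-\delta$, then $d\ge\hat d$;
\item if $|r-\hat r|\le\delta$, then $d=\hat d$ and $m^-<\hat m<m^+$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:weights}]
Case 1 proves (a). Case 2 gives the two-node example, and Cases 3 and 4 together cover all weights in (b). In Cases 2--4 we assume that a GNE exists and derive a contradiction. We smooth the demands at the end.

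\emph{Case 1: $\alpha\le0$ and $\beta\le0$.}
If $p$ is concave and nonincreasing, then $x\mapsto xp(y+x)$ is concave on $[0,\infty)$ for every $y$. So each generator's profit is concave in its output. For the same reason, $d\,p_k(d)$ is concave for $d\ge0$, as are $U_k$ and $p_k$. Hence~\eqref{eq:Wtheta} is concave on $S^M(q)$. By Lemma~\ref{lem:limit}(i), Debreu's theorem applies with action sets $[0,\bar q]$ and $\mathcal R$. Outputs above $\bar q$ are never best responses, so the resulting profile is a GNE of the original game.

\emph{Case 2: $\alpha+\beta>0$, that is, $\theta_C>\theta_P$.}
Join two copies of $K(1,1)$ by a line of capacity $\delta$. Here $\hat e=\alpha+\beta>0$ and $\hat r=0$, so Lemma~\ref{lem:kink}(iii) applies at both nodes. Both have positive consumption, and a small shift in either direction is profitable. The line cannot be saturated in both directions, so one of these shifts is feasible. This is a contradiction.

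\emph{Case 3: $\beta>0$.}
Note that $\theta_M>0$. Choose $\hat d\in(0,1]$ so small that $\alpha\hat d+\beta(1+\hat d)>0$. On the path $1$--$2$--$3$, let node 2 be $K(\hat d,1+\hat d)$, so that $\hat e>0$ and $\hat r=-1$. Nodes 1 and 3 are flat with output $2$. Their prices satisfy
\[
\theta_Ma_1>12\theta_M+10|\alpha|+6\beta,\qquad \theta_Ma_3=\hat m .
\]
Line $1$--$2$ has capacity $1$ and line $2$--$3$ has capacity $\delta$.

Since $r_2\ge-1-\delta$, Lemma~\ref{lem:kink}(ii) gives $d_2>0$. Also $d_1,d_3\ge1$, so only a line limit can block a small shift. By Lemma~\ref{lem:kink}(i), $q_2\le3$ and $d_2\le5$. Since $p_2(d_2)\le12$ and $s_2^-\le2$, equation~\eqref{eq:marg} gives $m_2^-<\theta_Ma_1$. A shift from node 2 to node 1 is thus profitable, which forces $r_1=1$.

Now $|r_2-\hat r|=|r_3|\le\delta$, so $m_2^-<\theta_Ma_3<m_2^+$ by Lemma~\ref{lem:kink}(iii). Both shifts between nodes 2 and 3 are profitable, and one of them is feasible. This is a contradiction.

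\emph{Case 4: $\alpha>0$.}
Choose $\hat q\in(0,1/2]$ with $3|\beta|\hat q/2\le\alpha/5$. On the path $1$--$2$--$3$, let nodes 1 and 3 be copies of $K(1+\hat q,\hat q)$, so that $\hat e>0$ and $\hat r=1$. Node 2 is flat with price $1$ and output $2$. Both lines have capacity $1+\delta$. The constraint $d_2\ge0$ reads $r_1+r_3\le2$.

We first show that $r_1+r_3=2$. Let $k\in\{1,3\}$. By Lemma~\ref{lem:kink}(i), $q_k\le3/4$ and $\beta q_k\ge-\alpha/5$. Any feasible consumption $x$ at node $k$ is at most $2$, so $p_k(x)>1$. By~\eqref{eq:marg}, shifting power from node 2 to node $k$ changes the payoff at a rate of at least
\begin{equation}
\label{eq:rate}
\alpha\,(x-1/5)\,s_k^+(x).
\end{equation}
Suppose $r_1+r_3<2$, and pick $k\in\{1,3\}$ with $r_k<1$. If $d_k>1/5$, a small shift from node 2 to node $k$ is feasible and profitable. If $d_k\le1/5$, shift enough to raise consumption at node $k$ to $1/2$. The new import at $k$ is at most $1/2$ and the other import is at most $5/4$, so this is feasible. By~\eqref{eq:rate}, the gain is at least
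\[
\alpha(1-\eps)\int_{d_k}^{1/2}(x-1/5)\,dx>0,
\]
since the midpoint of the interval is at least $1/4$. Both possibilities contradict equilibrium.

Hence $r_1+r_3=2$, and both imports lie in $[1-\delta,1+\delta]$. By symmetry, assume $r_1\le1\le r_3$. By Lemma~\ref{lem:kink}(iii), a small shift from node 3 to node 1 is feasible and profitable. This is a contradiction.

Finally, in each example replace $|d-\hat d|$ by $((d-\hat d)^2+\sigma^2)^{1/2}$, and replace each constant price $a$ by $a-\sigma d$. These demands have the properties stated in (b). By Lemma~\ref{lem:limit}(ii), there is still no GNE when $\sigma>0$ is small enough.
\end{IEEEproof}

For $W_{res}$, the example of Case 2 has two identical nodes with $p(d)=11-d-\eps|d-1|$ and $c=9/2$, joined by a line of capacity $\eps/12$. If we delete the term $\eps|d-1|$, then~\cite{bose2014} guarantees a GNE. None of the examples relies on negative prices, since consumption at a kinked node never exceeds $5$.

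To prove Theorem~\ref{thm:rigid}, we place a small copy of one of these examples inside a large market. A nonlinear objective acts on the small copy through its gradient.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rigid}]
\emph{Part (a).}
Let $F$ be differentiable at $v\in X$, and let $\theta:=\nabla F(v)\ge0$. We claim that $\theta_C\le\theta_M\le\theta_P$. If not, Theorem~\ref{thm:weights}(b) gives a market $\Gamma$ on a path with no GNE under $W_\theta$. As $\eta\downarrow0$, the objectives
\[
F^\eta(y):=\big(F(v+\eta y)-F(v)\big)/\eta
\]
converge to $\theta^\top y$ uniformly on compact sets. By Lemma~\ref{lem:limit}(ii), we can fix $\eta>0$ such that $\Gamma$ has no GNE under $F^\eta$.

Multiply all demands and costs in $\Gamma$ by $\eta$. This leaves the generators' best responses unchanged and multiplies the three surpluses by $\eta$. Extend the path by three nodes $A$, $B$ and $Z$. Line $A$--$B$ has capacity $1$, and the other two new lines have capacity $0$.

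Node $A$ is flat with price $a_A=v_P/2$ and output $1$. Node $B$ is flat with price $a_B=a_A+v_M$ and output $v_P/(2a_B)$. Each has profit $v_P/4$ and no consumer surplus. A flow $t$ from $A$ to $B$ adds $tv_M$ to $\MS$ and affects no other surplus. Since $F$ is strictly increasing in its second argument, $t=1$ in every GNE.

Node $Z$ has $N>4v_C/v_P$ generators with cost coefficient $c$, and demand $a-bd$, where
\[
b=\frac{2v_C}{N^2},\quad c=\frac{v_P}{2N}-b>0,\quad a=(N+1)b+2c .
\]
In a GNE its price $p$ is positive, since otherwise all its outputs would vanish and the price would be $a$. The first-order conditions $q_i=p/(b+2c)$ then give $q_i=1$ for all $i$. So node $Z$ has consumer surplus $bN^2/2=v_C$ and profit $N(b+c)=v_P/2$.

In any GNE the new nodes therefore contribute exactly $v$. The market maker's payoff is $F(v+\eta y)$, where $y$ is the surplus vector of $\Gamma$. The GNE would thus restrict to a GNE of $\Gamma$ under $F^\eta$, and there is none. By Lemma~\ref{lem:limit}(ii), there is still no GNE once the zero capacities are made small and positive. This contradicts the hypothesis and proves the claim.

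By Rademacher's theorem, $F$ is differentiable almost everywhere. Its derivatives along $(-1,1,0)$ and $(0,-1,1)$ are therefore nonnegative almost everywhere in $X$. By Fubini's theorem and absolute continuity, $F$ is nondecreasing in $X$ along almost every line in either direction. By continuity the same holds along every such line.

\emph{Part (b).}
For $v\in X$ and $0\le t<v_C$, part (a) gives
\begin{align*}
F(v)&\le F(v_C-t,\,v_M+t,\,v_P)\\
&\le F(v_C-t,\,v_M,\,v_P+t).
\end{align*}
If $F$ weakly favors consumers, the first and last terms are equal. The same is true if $F$ is symmetric. Indeed, on a segment where $v_M$ and $v_C+v_P$ are fixed, $F$ is then monotone and symmetric about the midpoint, hence constant. In both cases all three terms are equal. So $F$ is locally constant on each open triangle $X\cap\{v_C+v_M+v_P=\text{const}\}$, and hence constant on it. It is strictly increasing in the sum because it is strictly increasing in $v_M$.

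\emph{Converse.}
Let $\tilde F(y_1,y_2,y_3):=F(y_1-y_2,\,y_2-y_3,\,y_3)$. This function is quasi-concave. It is nondecreasing in $y_1$ by monotonicity, and in $y_2$ and $y_3$ by the transfer condition. Moreover,
\[
\pi^M=\tilde F(W_{soc},\ \MS+\PS,\ \PS).
\]
Each argument is concave on $S^M(q)$ by Case 1 above. So $\pi^M$ is quasi-concave there, and Debreu's theorem applies as in that case.
\end{IEEEproof}

\section{Regulatory objectives and demand curvature}
\label{sec:curv}

The demands in Theorem~\ref{thm:weights}(b) have nearly constant slopes, but the slope changes over a short interval. We now bound the curvature and ask when profits can safely be discounted.

Let $\rho\ge1$. A demand $p$ is \emph{$\rho$-regular} if there is $D\in(0,\infty]$ such that:
\begin{enumerate}[(i)]
\item on $(-\infty,D)$, $p$ is positive and continuously differentiable with $p'<0$;
\item on $(-\infty,D)$, $\log p$ is concave and $p^\rho$ is convex;
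\item $p(d)=0$ for $d\ge D$.
\end{enumerate}
For twice differentiable $p$, condition (ii) reads
\[
1-\rho\ \le\ \frac{p\,p''}{(p')^2}\ \le\ 1 .
\]
The upper bound is a familiar assumption that keeps the generators' problems well behaved. The lower bound limits how concave the demand can be. Examples are $ae^{-bd}$ and $(a-bd)_+^{\gamma}$ with $a,b>0$ and $\gamma\ge1/\rho$.

\begin{theorem}
\label{thm:curv}
Let $\pi^M=W_{soc}-\tau\PS$ with $\tau\in[0,1]$, let $N\ge1$ be an integer, and let $\rho\ge1$.
\begin{enumerate}[(a)]
\item If $\tau N(\rho^2-1)\le1$, then a GNE exists in every market that has at most $N$ generators per node and in which each demand is linear or $\rho$-regular.
\item If $\tau N(\rho^2-1)>1$, then there is a two-node market with $\rho$-regular demands, at most $N$ generators per node and no GNE.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Part (a) contains both existence statements in~\cite[Theorem~1]{bose2014}. For $W_{res}$ with one generator per node, it extends the guarantee to the demands $(a-bd)_+^\gamma$ with $\gamma\ge1/\sqrt2$. The example in part (b) shows that no smaller positive exponent can be allowed.

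The threshold is not the point at which concavity is lost. For $p=(1-d)_+^\gamma$ with $\gamma<1$, the market maker's payoff $U(d)-\tau Qp(d)$ at a node is strictly convex just below $d=1$ whenever $\tau Q>0$. What matters is whether the market maker gains by flooding the node until its price falls to zero. The generators' first-order conditions limit their revenue, and this limits the gain.

The theorem also shows that local competition makes the guarantee weaker. For $W_{res}$, the admissible range is $\rho\le\sqrt{1+1/N}$, which shrinks to $\rho=1$ as $N$ grows. At a given price and slope, more generators can supply more in total, so the market maker saves more by depressing the price.

\section{Conclusion and future work}

With linear demand, a regulator can choose among many objectives without putting the existence of equilibrium at risk. With general concave demand, social welfare is the only nonzero weighted objective, up to scale, that keeps this guarantee and values consumers at least as much as generators. Profits can still be discounted when curvature is bounded, and Theorem~\ref{thm:curv} gives the exact tradeoff for regular demands.

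Two questions remain open. For nonlinear objectives, our necessary condition concerns positive surpluses, while our sufficient condition concerns all of $\R^3$ and assumes quasi-concavity. We do not have a single condition that is both necessary and sufficient. We have also considered only pure equilibria, and it would be useful to know how much prices fluctuate when the market maker randomizes in the examples above.

\appendix

We prove Lemmas~\ref{lem:limit} and~\ref{lem:kink}, and then Theorem~\ref{thm:curv}.

\subsection*{Proof of Lemma~\ref{lem:limit}:}

(i) The set $S^M(q)$ contains $0$. It is defined by linear inequalities with a fixed matrix and a right-hand side that is linear in $(q,f)$. By Hoffman's bound~\cite{hoffman1952}, the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation, and the constant depends only on the matrix. So $S^M$ is Lipschitz in $(q,f)$.

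(ii) Let $(q^j,r^j)$ be a GNE of the $j$-th game. The $r^j$ are bounded because the $f^j$ are, and the $q^j$ are bounded by~\eqref{eq:qbound}. Pass to a subsequence converging to $(q,r)$. Then $r\in S^M(q)$. All payoffs converge uniformly on compact sets, so each generator's equilibrium inequalities pass to the limit. By (i), any $\tilde r\in S^M(q)$ is a limit of points $\tilde r^j$ that are feasible against $q^j$ in the $j$-th game. The market maker weakly prefers $r^j$ to $\tilde r^j$ in that game, so $\pi^M(q,r)\ge\pi^M(q,\tilde r)$. $\hfill\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:kink}:}

We have $p(0)\le12$ and $2c=(10-\hat q)/\hat q\ge8/\hat q$. So (i) follows from~\eqref{eq:qbound}.

Suppose $d<\hat d$. Then $p(d)>10$, and the marginal profit $p(d)-(10/\hat q-\eps)q$ is at most zero. Hence
\[
q>\frac{\hat q}{1-\eps\hat q/10}\ge\hat q+\frac{\eps\hat q^2}{10}\ge\hat q+\delta ,
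\]
and $r=d-q<\hat r-\delta$. This proves (ii).

Suppose $d>\hat d$. Then $p(d)<10$, and either $q=0$ or $p(d)=(10/\hat q+\eps)q$. In both cases
\[
q<\frac{\hat q}{1+\eps\hat q/10}=\hat q-\frac{\eps\hat q^2}{10+\eps\hat q}\le\hat q-\delta ,
\]
and $r>\hat r+\delta$.

Thus $|r-\hat r|\le\delta$ implies $d=\hat d$ and $|q-\hat q|\le\delta$. Then $e:=\alpha d+\beta q$ satisfies $|e-\hat e|\le\eps\hat e/2$. By~\eqref{eq:marg}, $m^\pm=10\theta_M+(1\pm\eps)e$. Claim (iii) follows because
\[
(1-\eps)(1+\eps/2)<1<(1+\eps)(1-\eps/2)
\]
for $\eps\in(0,1)$. $\hfill\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:curv}:}

Up to a term that does not depend on $r$, the market maker's payoff is $\sum_kG_k(d_k)$, where
\[
G_k(d):=U_k(d)-\tau Q_k\,p_k(d).
\]
We first determine when such a function lies below its tangent at a given point. Write $s:=-p'$.

\begin{lemma}
\label{lem:tangent}
Let $p$ be $\rho$-regular, and let $d_*<D$ and $w\ge0$. Put $p_*=p(d_*)$, $s_*=s(d_*)$, $z=ws_*/p_*$, $G=U-wp$ and
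\[
\Delta(d):=G(d_*)+G'(d_*)(d-d_*)-G(d).
\]
\begin{enumerate}[(i)]
\item If $z(\rho^2-1)\le1$, then $\Delta(d)\ge0$ for all $d$.
\item If $z(\rho^2-1)>1$ and $p(d)=(1-d)_+^{1/\rho}$, then $\Delta(1)<0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
On $(-\infty,D)$ we have $G'=p+ws$, so $G'(d_*)=(1+z)p_*$. For $d<D$,
\[
\Delta(d)=\int_{d_*}^d\big[(1+z)p_*-p(x)-ws(x)\big]dx .
\]
Substitute $u=p(x)/p_*$, and write $\lambda(u)=s_*/s(x)$ and $y=p(d)/p_*$. This gives
\begin{equation}
\label{eq:gap}
\Delta(d)=\frac{p_*^2}{s_*}\int_y^1\big[(1+z-u)\lambda(u)-z\big]du .
\end{equation}
Since $p^\rho$ is convex, $p^{\rho-1}s$ is nonincreasing. Hence $\lambda(u)\ge u^{\rho-1}$ for $u\le1$, and $\lambda(u)\le u^{\rho-1}$ for $u\ge1$. Define
\[
\varphi(u):=(1+z-u)u^{\rho-1}-z,\qquad h(y):=\int_y^1\varphi(u)\,du .
\]
Then $\varphi(1)=h(1)=0$ and
\begin{equation}
\label{eq:h0}
h(0)=\frac{1+z}{\rho}-\frac1{\rho+1}-z=\frac{1-z(\rho^2-1)}{\rho(\rho+1)} .
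\end{equation}

For the demand in (ii), $p^{\rho-1}s$ is constant, so $\lambda(u)=u^{\rho-1}$. Letting $d\uparrow1$ in~\eqref{eq:gap} gives $\Delta(1)=p_*^2h(0)/s_*<0$. This proves (ii).

For (i), we compute
\[
\varphi'(u)=\rho u^{\rho-2}(u_0-u),\qquad u_0:=\frac{(1+z)(\rho-1)}{\rho}.
\]
The hypothesis gives $z(\rho-1)\le1$, which is equivalent to $u_0\le1$. Thus $\varphi$ increases on $(0,u_0]$ and decreases afterwards. It follows that $\varphi\le0$ on $[1,\infty)$. It also follows that $\varphi\le0$ on $(0,u_1)$ and $\varphi\ge0$ on $(u_1,1]$, for some $u_1\in[0,1]$. So $h$ is nondecreasing and then nonincreasing on $[0,1]$. By~\eqref{eq:h0}, $h\ge\min\{h(0),h(1)\}=0$ there.

If $d_*\le d<D$, then $y\le1$ and the integrand in~\eqref{eq:gap} is at least $\varphi$. Hence $\Delta(d)\ge p_*^2h(y)/s_*\ge0$.

If $d<d_*$, then $y>1$. The integrand is at most $\varphi(u)\le0$ for $1\le u\le1+z$, and it is negative for $u>1+z$. The limits of integration are reversed, so $\Delta(d)\ge0$.

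If $D$ is finite, then $\Delta(D)\ge0$ by continuity. Beyond $D$ the function $G$ is constant, so $\Delta$ is increasing.
\end{IEEEproof}

\noindent\emph{Case (a): $\tau N(\rho^2-1)\le1$.}
We find a profile at which the market maker maximizes a linearization of its payoff, and then apply Lemma~\ref{lem:tangent}.

First, each generator has a unique best response. For linear demand its profit is strictly concave. For $\rho$-regular demand, let $y$ be the sum of the import and the other outputs at its node. If $y\ge D$, the best response is $0$. If $y<D$, a small output earns a positive profit, so every best response lies in $(0,D-y)$. On that interval the marginal profit at output $x$ is
\[
p(y+x)\Big[1-x\,\frac{s(y+x)+2c_i}{p(y+x)}\Big].
\]
By log-concavity $s/p$ is nondecreasing, so the bracket is strictly decreasing and vanishes at most once. By the maximum theorem, the vector $B(q,r)$ of best responses is continuous.

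Define the continuous functions
\[
\mu_k(q,r):=p_k(d_k)+\tau\sum_{i\text{ at }k}\big(p_k(d_k)-2c_iq_i\big)_+ .
\]
On the profiles with all $q_i\in[0,\bar q]$ and $r\in\mathcal R$, consider
\[
(q,r)\ \mapsto\ \{B(q,r)\}\times\operatorname*{arg\,max}_{\tilde r\in S^M(q)}\ \mu(q,r)^\top\tilde r .
\]
This correspondence has nonempty convex values. It has a closed graph by Lemma~\ref{lem:limit}(i) and the maximum theorem. Kakutani's theorem gives a fixed point $(q,r)$. We claim that at this point, for every node $k$ and every $x$,
\begin{equation}
\label{eq:support}
G_k(x)\le G_k(d_k)+\mu_k\,(x-d_k).
\end{equation}

If $p_k(d_k)\le0$, all outputs at node $k$ are zero. Then $G_k=U_k$ is concave and $\mu_k=U_k'(d_k)$, so~\eqref{eq:support} holds.

If $p_k(d_k)>0$, all outputs at node $k$ are positive, and the first-order conditions read
\begin{equation}
\label{eq:foc}
p_k(d_k)-2c_iq_i=s_k(d_k)\,q_i .
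\end{equation}
Hence $\mu_k=p_k(d_k)+\tau Q_ks_k(d_k)=G_k'(d_k)$. For linear demand, $G_k$ is concave and~\eqref{eq:support} follows. For $\rho$-regular demand, summing~\eqref{eq:foc} over the generators gives
\[
z=\frac{\tau Q_ks_k(d_k)}{p_k(d_k)}\le\tau N ,
\]
so~\eqref{eq:support} follows from Lemma~\ref{lem:tangent}(i).

Summing~\eqref{eq:support} over the nodes shows that every $\tilde r\in S^M(q)$ satisfies
\[
\pi^M(q,\tilde r)-\pi^M(q,r)\le\mu^\top(\tilde r-r)\le0 .
\]
Thus $(q,r)$ is a GNE.

\smallskip
\noindent\emph{Case (b): $\tau N(\rho^2-1)>1$.}
Choose $c>0$ with $\tau N(\rho^2-1)>1+2c\rho$. Node 1 has demand $p(d)=(1-d)_+^{1/\rho}$ and $N$ generators with cost coefficient $c$. Node 2 is flat with price $1$ and output $2$. The line has capacity $N\rho+1$. On $[0,1)$ we have $s\ge1/\rho$ and $p/s\le\rho$.

Suppose that a GNE exists. If $d_1\ge1$, then $Q_1=0$. If $d_1<1$, then~\eqref{eq:foc} shows that each generator at node 1 produces $p(d_1)/(s(d_1)+2c)\le\rho$. In both cases $Q_1\le N\rho$. The market maker can therefore set consumption at node 1 to any $x\in[0,Q_1+2]$, and its payoff is $G_1(x)-x$ plus a constant. There are three possibilities.
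\begin{enumerate}[(i)]
\item $d_1\ge1$. The payoff $U_1(x)-x$ is strictly decreasing for $x\ge0$, so $x=0$ is better.
\item $d_1=0$. The derivative of the payoff at $0$ is $\tau Q_1s(0)>0$, so a small increase is better.
\item $0<d_1<1$. Optimality requires $G_1'(d_1)=1$. Moreover,
\[
z=\frac{\tau N s(d_1)}{s(d_1)+2c}\ge\frac{\tau N}{1+2c\rho}>\frac1{\rho^2-1}.
\]
By Lemma~\ref{lem:tangent}(ii), moving to $x=1$ gains $-\Delta(1)>0$.
\end{enumerate}
So there is no GNE. By Lemma~\ref{lem:limit}(ii), this remains true if the demand at node 2 is replaced by $(1-\sigma d)_+$ with $\sigma>0$ small. Both demands are then $\rho$-regular. $\hfill\blacksquare$

\end{document}
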